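# How many sensitivity parameters does an optimal regime need? A sharp threshold under non-compliance with two active treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a trial compares two active treatments and patients may take neither, the value of a regime among compliers depends on an unidentified function of the covariates and the outcome. Sensitivity analyses vary this function over a small family. We determine how much of a regime's worst-case regret such a family can be guaranteed to reveal. We work at the population level with a bounded outcome, and allow closed convex restrictions imposed separately at each covariate value. Let $\kappa$, assumed finite, be the ratio of the largest to the smallest possible share of compliers.

For every class of regimes and any number of covariates, three suitably chosen sensitivity functions reveal any fraction below $1/(1+\kappa)$ of the worst-case regret of all regimes at once. This threshold is sharp. For any larger fraction, some trials require exponentially many functions in the VC dimension of the class. Others require an index model to have at least a constant times as many parameters as covariates, whatever features it uses. Pushing the treatment effect in the same direction for all patients reveals the fraction $1/(2\kappa)$ if the class is a lattice. It can reveal nothing if the class fails to be a lattice on some finite set. For $K$ treatments and general pointwise convex restrictions, the threshold is $1/\{1+(K-1)\kappa\}$, and five scenarios suffice below it.

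**Keywords:** instrumental variables, minimax regret, partial identification, principal stratification, sensitivity analysis.

## 1. Introduction

A treatment regime recommends a treatment on the basis of a patient's covariates. In a trial with non-compliance, one may seek the regime that is best for the patients who would follow either recommendation. If the treatment received is binary and the instrument is monotone, that regime is identified (Cui and Tchetgen Tchetgen, 2021). If there are two active treatments and a patient can refuse both, even the share of compliers is unidentified.

Pham, Lynch, McKay and Ertefaie (2022) address this by specifying the probability of being a complier given the covariates and the outcome. They then recompute the optimal regime over a grid of sensitivity parameters. They point out that the analysis becomes unmanageable as covariates are added, and suggest dropping the covariates or replacing them by principal components or a residual. Dropping them did little harm in their simulations, and they leave open when this should be expected.

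For a single average effect, two extreme scenarios give the whole range of possible values. Regimes are harder, because the scenario that is worst for a regime depends on whom it treats. It is therefore unclear whether one small family of scenarios can test all regimes in a class. We measure a family by the fraction of each regime's worst-case regret that it reveals. Under the assumptions of Section 2, with $\kappa$ the ratio of the largest to the smallest complier share, we show that:

1. three sensitivity functions, chosen using the observed law and the class, reveal any fraction below $1/(1+\kappa)$;
2. a larger fraction can require a number of parameters proportional to the number of covariates;
3. a guarantee for uniform shifts of the treatment effect depends on whether the class is closed under unions and intersections;
4. with $K$ treatments the threshold becomes $1/\{1+(K-1)\kappa\}$.

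The case $\kappa=1$ covers any two-treatment problem in which the conditional effect is only known to lie between two bounded functions. There the threshold is one half.

Earlier work on regimes under partial identification optimizes over the whole identified set; see Manski (2007), Kallus and Zhou (2021), Pu and Zhang (2021) and, for principal strata, Park, Lu and Yang (2026). Kallus and Zhou exploit the fact that the scenarios that are worst for some regime form a structured class. Its complexity grows with that of the regimes. To our knowledge, the guarantee available from a family of fixed size has not been determined.

Several ideas in the proofs come from other fields. In robust optimization, the solution at the center of a symmetric uncertainty set has at most twice the minimax regret (Kasperski and Zieliński, 2006; Conde, 2012). Bertsimas, Goyal and Sun (2011) derive approximation factors from the asymmetry of a convex set, and Goerigk and Khosravi (2023) study scenario reduction. Query-independent summaries for furthest-neighbor search show a similar threshold (Goel, Indyk and Varadarajan, 2001; Pagh et al., 2017). We handle the ratio that defines the compliers' value as in Dinkelbach (1967). The contribution here is a guarantee for all regimes simultaneously, with the exact constant, when the target population is itself unidentified.

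## 2. Problem Setting

### 2.1. Notation

We observe covariates $X$, an assignment $Z\in\{-1,+1\}$, the treatment received $A\in\{-1,0,+1\}$ and an outcome $Y\in[0,1]$. Here $A=0$ means no treatment. Their joint law is treated as known. The potential treatments are $A(z)$ and the potential outcomes are $Y(a)$.

A regime is a measurable function $\pi$ with $\pi(x)=1$ if it recommends $+1$ and $\pi(x)=0$ if it recommends $-1$. The class $\mathcal D$ of regimes is nonempty and otherwise arbitrary.

Write $P_{a|z}(dy\mid x)=P(Y\in dy,A=a\mid Z=z,X=x)$. The total mass of a measure $\nu$ is $|\nu|$, and $\nu\wedge\nu'$ is the largest measure below both $\nu$ and $\nu'$.

### 2.2. Identification assumptions

We use the model of Pham et al. (2022).

**Assumption 1.** We have $A=A(Z)$ and $Y=Y(A)$. Given $X$, both assignments have positive probability, and $Z$ is independent of the potential treatments and outcomes.

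**Assumption 2.** Every patient belongs to one of the following strata, of which S4 is the stratum of compliers.

| | S1 | S2 | S3 | S4 | S5 | S6 |
|---|---|---|---|---|---|---|
| $A(-1)$ | $-1$ | $+1$ | $0$ | $-1$ | $-1$ | $0$ |
| $A(+1)$ | $-1$ | $+1$ | $0$ | $+1$ | $0$ | $+1$ |

### 2.3. Preliminaries

The *sensitivity function* is
$$w_z(x,y)=P(\mathrm{S4}\mid Z=A=z,X=x,Y=y).$$
We view it as an element of $L^2(\mu)$, where $\mu$ is the measure $P(dx)P_{z|z}(dy\mid x)$ on triples $(z,x,y)$. Call $w$ *compatible* if it arises from a law that satisfies Assumptions 1–2 and reproduces the observed law. Let $\mathcal W_0$ be the set of compatible functions, and put
$$\nu_z=w_zP_{z|z},\qquad b=|P_{+1|+1}|+|P_{-1|-1}|-1,\qquad \omega=|P_{0|+1}\wedge P_{0|-1}|.$$

**Proposition 2.1.** *A function $w$ is compatible if and only if, for almost every $x$,*
$$0\le\nu_z\le P_{z|z}-P_{z|-z}\quad(z=\pm1),\qquad b\le|\nu_{+1}|=|\nu_{-1}|\le b+\omega. \tag{1}$$

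This is a standard calculation, of the kind in Cheng and Small (2006) and Bai et al. (2024). All proofs are in the Supplementary Material.

For a compatible $w$, define
$$\eta_w(x)=|\nu_{+1}|,\qquad g_w(x)=\int y\,(\nu_{+1}-\nu_{-1})(dy\mid x),\qquad t(w)=E\,\eta_w(X).$$
Thus $t(w)$ is the share of compliers, and $g_w/\eta_w$ is their conditional treatment effect. An analyst may restrict attention to a subset $\mathcal W\subseteq\mathcal W_0$, whose members we call *scenarios*.

**Assumption 3.** The set $\mathcal W$ is nonempty and closed in $L^2(\mu)$. If $w,w'\in\mathcal W$ and $s(x)\in[0,1]$ is measurable, then $sw+(1-s)w'\in\mathcal W$. Finally, $t_{\min}=\inf_{\mathcal W}t>0$.

The closure and mixing conditions hold for $\mathcal W_0$. They are preserved by bounds on $\eta_w(x)$, by monotonicity of $w_z$ in $y$, and by a bound on the absolute slope of $\operatorname{logit}w_z$ in $y$. They exclude restrictions that link different covariate values. We set
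$$t_{\max}=\sup_{\mathcal W}t,\qquad \kappa=t_{\max}/t_{\min}.$$

Under $w$, the compliers' value of $\pi$ is $N(\pi;w)/t(w)$ plus a term free of $\pi$, where $N(\pi;w)=E\{\pi(X)g_w(X)\}$. Put $N^*(w)=\sup_{\pi\in\mathcal D}N(\pi;w)$. The regret and the worst-case regret are
$$\operatorname{Reg}(\pi;w)=\frac{N^*(w)-N(\pi;w)}{t(w)},\qquad R(\pi)=\sup_{w\in\mathcal W}\operatorname{Reg}(\pi;w). \tag{2}$$

A sensitivity analysis examines a family $\mathcal F\subseteq\mathcal W$ and finds the regret $R_{\mathcal F}(\pi)=\sup_{w\in\mathcal F}\operatorname{Reg}(\pi;w)$. We say that $\mathcal F$ **reveals the fraction $\tau$** if
$$R_{\mathcal F}(\pi)\ge\tau R(\pi)\quad\text{for every }\pi\in\mathcal D.$$
If $\tau>0$, a regime that is optimal throughout $\mathcal F$ is then optimal throughout $\mathcal W$. Also, any minimizer of $R_{\mathcal F}$ has worst-case regret at most $\tau^{-1}\inf_{\mathcal D}R$.

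## 3. Methodology

### 3.1. Three sensitivity functions

**Theorem 3.1.** *Under Assumptions 1–3, for every class $\mathcal D$ and every $\tau<1/(1+\kappa)$, there are three scenarios that reveal the fraction $\tau$. If $\mathcal D$ is finite, this also holds for $\tau=1/(1+\kappa)$. If $\kappa=1$, two scenarios suffice.*

We now construct the scenarios. The set $\mathcal W$ is closed, bounded and convex, hence weakly compact. For any constants $a,a'$, some scenario therefore maximizes $E(ag_w+a'\eta_w)$. It also maximizes $ag_w(x)+a'\eta_w(x)$ almost everywhere, since otherwise patching it with another scenario would increase the expectation.

Let $w^U$ and $w^L$ maximize and minimize $g_w$ in this sense, with values $U(x)$ and $L(x)$. Any scenario has $g_w=sL+(1-s)U$ for a measurable $s(x)\in[0,1]$. Its *reflection* $\tilde w=sw^U+(1-s)w^L$ is a scenario, and
$$g_w+g_{\tilde w}=U+L. \tag{3}$$

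Let $r_0=\inf_{\mathcal D}R$. For $j=\pm1$, let $w^{(j)}$ maximize $jg_w-r_0\eta_w$, and let $w^{(0)}$ minimize $\eta_w$. Write $\psi_j$ for the value of $jg_w-r_0\eta_w$ at $w^{(j)}$. Given a tolerance $\varepsilon>0$, proceed as follows.

1. Choose $\pi_0\in\mathcal D$ with $R(\pi_0)\le r_0+\varepsilon$.
2. If $r_0>0$, choose $\pi_1,\pi_2\in\mathcal D$ to maximize, within $\varepsilon t_{\min}$,
$$E\big[\pi_2(X)\{U(X)+L(X)\}+\psi_{\pi_1(X)-\pi_2(X)}(X)\big]. \tag{4}$$
If $r_0=0$, take $\pi_1=\pi_2$.
3. Let $w_1=w^{(j)}$ where $\pi_1-\pi_2=j$. Let $w_2=\tilde w_1$ and $w_3=\pi_0w^U+(1-\pi_0)w^L$.

The useful features of the covariates are thus the recommendations of three regimes. The mixtures of $w_1,w_2,w_3$ form a two-parameter sensitivity model, all of whose members are compatible.

The same proof applies when the target population is known.

**Corollary 1.** *Suppose that the value of $\pi$ is $E\{\pi(X)\Delta(X)\}$, where $\Delta$ may be any measurable function between two given bounded functions. For every class $\mathcal D$ and every $\varepsilon>0$, there are two such functions with*
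$$\max_{i=1,2}\operatorname{Reg}(\pi;\Delta_i)\le R(\pi)\le\operatorname{Reg}(\pi;\Delta_1)+\operatorname{Reg}(\pi;\Delta_2)+\varepsilon\quad\text{for all }\pi\in\mathcal D.$$

### 3.2. The cost of exceeding the threshold

Some structure is needed to count parameters, because a one-parameter curve can visit any finite list of scenarios. We use two notions.

The first is the *pseudo-dimension* of $\mathcal F$, which is the VC dimension of the sets $\{(z,x,y,u):w_z(x,y)>u\}$, $w\in\mathcal F$. A family with $m$ members has pseudo-dimension at most $\log_2m$.

The second is defined for binary $Y$. A *link* is a continuous map $\Phi:[-\infty,\infty]^J\to[0,1]^4$, which may depend on the observed conditional law at $x$. An *index model with $k$ parameters* has the form
$$\big(w_z(x,y)\big)_{z,y}=\Phi\{\varphi(x)\alpha\},\qquad\alpha\in\mathbb R^k .$$
Here $\varphi(x)$ is an arbitrary $J\times k$ matrix of features, which may be chosen with full knowledge of the observed law and of $\mathcal D$.

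With $J=4$ and the logistic function in each coordinate, this includes the linear logistic models of Pham et al. with any interactions, principal components or residuals. It also includes logistic models whose intercepts are solved for so that both arms give the same complier share, in the manner of Shepherd, Gilbert and Dupont (2011).

**Theorem 3.2.** *Fix $\kappa\ge1$ and $\tau\in(1/(1+\kappa),1]$. There are a number $q\in(0,1)$ and a law of $(Z,A,Y)$, with $Y$ binary, that have the following properties. If $X$ is independent of $(Z,A,Y)$, then $\mathcal W=\mathcal W_0$ satisfies Assumption 3 with this $\kappa$, and:*

*(a) For each link $\Phi$ there is $c>0$ such that the following holds for all large $d$. Let $X$ consist of $d$ independent Bernoulli$(q)$ variables, and let $\mathcal D$ be any class containing the rules $x_j$ and $1-x_j$, $j\le d$. If the compatible members of an index model with link $\Phi$ reveal the fraction $\tau$, then $k\ge cd$.*

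*(b) There is $c>0$ such that the following holds for all large $d$. If $\mathcal D$ shatters $d$ points, there is a law of $X$ under which every family that reveals the fraction $\tau$ has pseudo-dimension at least $cd$. In particular, it has at least $2^{cd}$ members.*

*(c) In the setting of (b), there is a scenario $w^B$, not depending on $x$, with the following property. If $\mathcal F$ contains $w^B$ and has pseudo-dimension below $cd$, then every minimizer of $R_{\mathcal F}$ has worst-case regret greater than $\tau^{-1}\inf_{\mathcal D}R$.*

Part (a) applies to linear rules, decision trees and decision lists. It applies even to the $2d$ one-covariate rules, whose VC dimension is at most $\log_2(2d)$. Part (c) shows that the threshold affects the regime selected as well as the regret reported. At $\kappa=1$ the example is of the type in Corollary 1, so the factor two there is also sharp.

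The mechanism is diversification, as in Manski (2007). Against a small family, a regime can use irrelevant covariates as a randomizing device and appear to hedge. Its true worst case depends on those same covariates, and it places additional compliers where the regime is most wrong.

The exponential order in (b) is enough to approximate the whole regret. Both $\operatorname{Reg}(\pi;w)$ and $R(\pi)$ are Lipschitz in the distance $P(\pi\ne\pi')$, with constant $1/t_{\min}$. If $\mathcal D$ has VC dimension $d$, take a net of radius $\varepsilon t_{\min}/3$, where $0<\varepsilon\le1$. For each of its members, take a scenario within $\varepsilon/3$ of the worst case. By (8) below, at most $e(d+1)\{6e/(\varepsilon t_{\min})\}^d$ scenarios then give $R_{\mathcal F}\ge R-\varepsilon$.

### 3.3. When the covariates can be ignored

The scenarios $w^U$ and $w^L$ push the treatment effect in the same direction at every covariate value, and they do not depend on $\mathcal D$. Call a class a *lattice* if it is closed under pointwise maxima and minima.

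**Theorem 3.3.** *(a) Under Assumptions 1–3, if $\mathcal D$ is a lattice, then $\{w^U,w^L\}$ reveals the fraction $1/(2\kappa)$.*

*(b) Suppose that the restriction of $\mathcal D$ to some finite set is not a lattice. Then there is an observed law, with $X$ supported on that set, $\mathcal W=\mathcal W_0$ and $\kappa=1$, under which some regime has both of the following properties:*

- *its worst-case regret is positive;*
- *it is the almost surely unique optimum under $w^U$, under $w^L$, and under every compatible sensitivity function that does not depend on $x$.*

The class of all regimes is a lattice, as is the class of coordinatewise increasing regimes. Linear rules already fail to be one on three collinear points. For linear rules, stability of the optimum across a covariate-free sensitivity analysis therefore does not establish its optimality.

### 3.4. More than two treatments

Let regimes take values in $\{1,\dots,K\}$, with $K\ge2$. Let $\mathcal K(x)\subseteq[0,1]^{K+1}$ be nonempty, compact and convex, and measurable in $x$. A scenario is now any measurable selection $w=(\eta,v_1,\dots,v_K)$ of $\mathcal K$. Its share is $t(w)=E\eta(X)$, and the value of $\pi$ is $E\,v_{\pi(X)}(X)/t(w)$. Assume that $t_{\min}>0$, and define $\kappa$ and the regrets as before.

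**Theorem 3.4.** *Put $\tau_K=1/\{1+(K-1)\kappa\}$.*

*(a) For every class and every $\tau<\tau_K$, five scenarios reveal the fraction $\tau$.*

*(b) For every $\kappa\ge1$ and $\tau>\tau_K$, there are $c>0$ and a constant set $\mathcal K$ with this $\kappa$ such that the following holds for infinitely many $n$. If $X$ is uniform on $n$ points and $\mathcal D$ contains all regimes, then at least $e^{cn}$ scenarios are needed to reveal the fraction $\tau$.*

Part (b) concerns general sets $\mathcal K$. We do not claim that the unrestricted identified set of a $K$-arm trial attains this constant when $K>2$.

## 4. Application

We first apply the three suggestions of Pham et al. to a small example. Let $X_1$ be uniform on $\{1,2,3\}$. Let $X_2$ be independent noise, with variance so large that it is the leading principal component of $X$ and of $(X,Y)$. Everyone assigned to $+1$ takes it. Half of those assigned to $-1$ take it, and the rest take nothing. Thus $\eta_w\equiv1/2$. Outcomes among those who take their assigned treatment are as follows.

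| | $X_1=1$ | $X_1=2$ | $X_1=3$ |
|---|---|---|---|
| Treatment $+1$ | Bernoulli$(1/2)$ | $1$ | Bernoulli$(1/2)$ |
| Treatment $-1$ | $1$ | $0$ | $1$ |
| Possible complier effect | $[-1,0]$ | $1$ | $[-1,0]$ |

Take $\mathcal D$ to be the linear rules, which are monotone in $x_1$ for each $x_2$. Any sensitivity function built from $Y$, $X_2$ and $Y-E(Y\mid X)$ gives equal effects at $(1,x_2)$ and $(3,x_2)$. Comparing the six monotone patterns shows that $\pi=1\{x_1\le2\}$ is then optimal. All three suggestions therefore report zero regret for $\pi$. Yet its regret is $1/3$ if the effects are $(-1,1,0)$. The pair of scenarios $(-1,1,0)$ and $(0,1,-1)$, which comes from maximizing (4), exposes this.

In the ENGAGE trial, Pham et al. report adherence rates of $0.39$ and $0.44$. For illustration, suppose that these rates do not vary with the covariates. Without further restrictions the complier share may be zero, and Theorem 3.1 does not apply. Suppose also that adherence to the two programs is not negatively associated given $X$, and that this restriction is compatible with the data. Then
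$$0.39\times0.44\le\eta_w(x)\le0.39,$$
so $\kappa\le1/0.44$. Three scenarios reveal at least 30% of the worst-case regret of every regime, for any class and any number of covariates.

## 5. Discussion

A low-dimensional sensitivity analysis can bound the worst-case regret of every regime in a class. The best general guarantee is determined by the range of the complier share. Attaining it requires scenarios adapted to the regimes being compared.

The results are for a known observed law, and we have not studied estimation of the three scenarios. Problem (4) is a joint optimization over two regimes and may be computationally hard. We do not know whether two scenarios always suffice when $\kappa>1$. Finally, fixing only the marginal share of compliers, as in the data analysis of Pham et al., links different covariate values and falls outside Assumption 3.

---

# SUPPLEMENTARY MATERIAL

## 6. Proofs of Proposition 2.1, Theorem 3.1 and Corollary 1

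### 6.1. Proof of Proposition 2.1

Condition on $X=x$, and write $D_z=P_{z|z}-P_{z|-z}$. Adding the masses within each arm gives
$$|D_z|-|P_{0|-z}|=b. \tag{5}$$

Suppose that $w$ is compatible, and let $\eta=P(\mathrm{S4})$. Then $\nu_z$ is the law of $Y(z)$ on S4, so it has mass $\eta$. The measure $D_{+1}$ is the law of $Y(+1)$ on S4 $\cup$ S6, and $D_{-1}$ is that of $Y(-1)$ on S4 $\cup$ S5. Hence $\nu_z\le D_z$.

The measure $P_{0|-1}$ is the law of $Y(0)$ on S3 $\cup$ S6, so (5) gives $P(\mathrm{S3})=\eta-b$. The law of $Y(0)$ on S3 lies below both $P_{0|+1}$ and $P_{0|-1}$. Thus $0\le\eta-b\le\omega$.

Conversely, suppose that (1) holds, with common mass $\eta$. Put
$$\zeta=\frac{\eta-b}{\omega}\,(P_{0|+1}\wedge P_{0|-1}),$$
with $\zeta=0$ if $\omega=0$. Assign the following measures to the strata.

| | $Y(-1)$ | $Y(0)$ | $Y(+1)$ |
|---|---|---|---|
| S1 | $P_{-1\mid+1}$ | | |
| S2 | | | $P_{+1\mid-1}$ |
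| S3 | | $\zeta$ | |
| S4 | $\nu_{-1}$ | | $\nu_{+1}$ |
| S5 | $D_{-1}-\nu_{-1}$ | $P_{0\mid+1}-\zeta$ | |
| S6 | | $P_{0\mid-1}-\zeta$ | $D_{+1}-\nu_{+1}$ |

All entries are nonnegative. By (1) and (5), entries in the same row have equal mass, and the six masses sum to one. Make the potential outcomes independent within each stratum, set those left blank to zero, and draw $Z$ independently from its observed law given $X$. This reproduces every $P_{a|z}$ and has sensitivity function $w$. ∎

### 6.2. A reflection lemma

The next lemma uses only definition (2), boundedness of $N$, and $0<t_{\min}\le t\le t_{\max}$.

**Lemma 6.1.** *Let $\lambda>0$. Suppose that $w\mapsto\tilde w$ maps scenarios to scenarios and that, for every $\pi$, the sum $N(\pi;w)+\lambda N(\pi;\tilde w)$ does not depend on $w$. For $r\ge0$ put*
$$C=1+\lambda\kappa,\qquad J_r(w)=N^*(w)+\lambda N^*(\tilde w)-r\,t(w).$$
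*Let $\varepsilon\ge0$, let $J_r(w_1)\ge\sup J_r-\varepsilon t_{\min}$, and put $w_2=\tilde w_1$ and $t_i=t(w_i)$. Then every $\pi\in\mathcal D$ with $R(\pi)\ge r$ satisfies*
$$t_1\operatorname{Reg}(\pi;w_1)+\lambda t_2\operatorname{Reg}(\pi;w_2)\ge t_{\min}\{R(\pi)-\varepsilon\}+(t_1-t_{\min})r. \tag{6}$$
*If in addition $R(\pi)\le Cr$ or $t_1=t_{\min}$, then the larger of the two regrets is at least $\{R(\pi)-\varepsilon\}/C$.*

*Proof.* Fix $\pi$. Subtracting the constant $N(\pi;w)+\lambda N(\pi;\tilde w)$ from $J_r(w)$ leaves
$$t(w)\{\operatorname{Reg}(\pi;w)-r\}+\lambda t(\tilde w)\operatorname{Reg}(\pi;\tilde w).$$
Thus $w_1$ nearly maximizes this expression for every $\pi$ at once. Since regrets are nonnegative, every $w$ satisfies
$$t(w)\{\operatorname{Reg}(\pi;w)-r\}\le t_1\{\operatorname{Reg}(\pi;w_1)-r\}+\lambda t_2\operatorname{Reg}(\pi;w_2)+\varepsilon t_{\min}.$$
Because $R(\pi)\ge r$, the supremum of the left side is at least $t_{\min}\{R(\pi)-r\}$. This gives (6).

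Let $M$ be the larger of the two regrets. The left side of (6) is at most
$$M(t_1+\lambda t_{\max})=M\{Ct_{\min}+(t_1-t_{\min})\}.$$
So $M$ is at least the weighted average of $\{R(\pi)-\varepsilon\}/C$ and $r$, with weights $Ct_{\min}$ and $t_1-t_{\min}$. The last assertion follows. ∎

### 6.3. Proof of Theorem 3.1

By (3), the lemma applies with $\lambda=1$ and $C=1+\kappa$.

*The case $r_0=0$.* Choose regimes $\pi_n'$ with $R(\pi_n')\to0$. Then $N^*(w)=\lim_nN(\pi_n';w)$ for every $w$, so $J_0$ is constant. The scenario $w_1=w^{(0)}$ therefore maximizes $J_0$, and it has share $t_{\min}$. The lemma with $r=\varepsilon=0$ shows that $\{w_1,w_2\}$ reveals the fraction $1/C$.

*The case $r_0>0$.* By (3),
$$J_{r_0}(w)=\sup_{\pi_1,\pi_2\in\mathcal D}E\big\{\pi_2(U+L)+(\pi_1-\pi_2)g_w-r_0\eta_w\big\}.$$
Maximizing over $w$ for a fixed pair gives (4). Hence the constructed $w_1$ is within $\varepsilon t_{\min}$ of $\sup J_{r_0}$. Every regime has $R(\pi)\ge r_0$. If $R(\pi)\le Cr_0$, the lemma shows that $w_1$ or $w_2$ gives regret at least $\{R(\pi)-\varepsilon\}/C$.

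For the remaining regimes we use $w_3$. For any $\pi$ and $w$, we have $(\pi_0-\pi)g_w\le(\pi_0-\pi)g_{w_3}$ almost surely. Therefore
$$N(\pi_0;w)-N(\pi;w)\le N(\pi_0;w_3)-N(\pi;w_3)\le t_{\max}\operatorname{Reg}(\pi;w_3).$$
Divide by $t(w)$, add $\operatorname{Reg}(\pi_0;w)$ and take the supremum over $w$. This gives
$$R(\pi)\le r_0+\varepsilon+\kappa\operatorname{Reg}(\pi;w_3). \tag{7}$$
If $R(\pi)>Cr_0$, then (7) and $\kappa=C-1\ge1$ yield $\operatorname{Reg}(\pi;w_3)\ge R(\pi)/C-\varepsilon$.

Thus every regime satisfies
$$\max_{i\le3}\operatorname{Reg}(\pi;w_i)\ge\frac{R(\pi)}C-\varepsilon\ge\Big(\frac1C-\frac{\varepsilon}{r_0}\Big)R(\pi).$$
Taking $\varepsilon$ small proves the first claim. If $\mathcal D$ is finite, both optimizations in the construction are attained, and we may take $\varepsilon=0$. If $\kappa=1$, then $t_1=t_{\min}$, so the lemma covers every regime and $w_3$ is not needed. ∎

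### 6.4. Proof of Corollary 1

Let $L$ and $U$ be the two given functions. Apply (6) with $t\equiv1$, $\lambda=1$, $r=0$ and $\tilde\Delta=U+L-\Delta$. This gives the upper bound on $R(\pi)$. The lower bound holds by definition. ∎

## 7. Proof of Theorem 3.2

We use two published results. First, let a class of $[0,1]$-valued functions have pseudo-dimension at most $k$. For $0<\delta\le1$, it has a $\delta$-net in $L^1$ of any probability measure with at most
$$e(k+1)(2e/\delta)^k \tag{8}$$
members (Haussler, 1995).

Second, consider the mean of $m$ independent variables, each with values in an interval of length one. After centering, it is sub-Gaussian with variance proxy $1/(4m)$. In particular, it exceeds its expectation by $u$ with probability at most $e^{-2mu^2}$. The same holds for sampling without replacement (Hoeffding, 1963).

### 7.1. The trial

Let $q\le1/4$ be the reciprocal of an integer, to be fixed below. Put
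$$\ell=\frac q{1-q},\qquad\eta_0=\frac1{4\kappa}.$$
Let $Z$ be a fair coin. No patient takes the unassigned treatment, and untreated patients have $Y=0$. Set
$$P_{+1|+1}\{0\}=P_{+1|+1}\{1\}=\frac{3/4+\eta_0}2,\qquad P_{-1|-1}\{1\}=\ell\eta_0,\qquad P_{-1|-1}\{0\}=\frac14-\ell\eta_0.$$
Then $b=\eta_0$ and $b+\omega=1/4=\kappa\eta_0$. Since $g_w=\nu_{+1}\{1\}-\nu_{-1}\{1\}$, every compatible $w$ satisfies
$$\eta_0\le\eta_w\le\kappa\eta_0,\qquad-\ell\eta_w\le g_w\le\eta_w. \tag{9}$$
For any $[0,1]$-valued $w$, this formula for $g_w$ reads
$$g_w(x)=a_+w_{+1}(x,1)-a_-w_{-1}(x,1),\qquad a_\pm\ge0,\quad a_++a_-\le1, \tag{10}$$
where $a_\pm$ are constants.

By Proposition 2.1, the following two choices are compatible.

- Scenario $w^A$ puts mass $1/4$ of $\nu_{+1}$ at $1$ and takes $\nu_{-1}=P_{-1|-1}$. It has $(\eta,g)=(\kappa\eta_0,(\kappa-\ell)\eta_0)$.
- Scenario $w^B$ puts mass $\eta_0$ of $\nu_{+1}$ at $0$, and takes $\nu_{-1}\{1\}=\ell\eta_0$ and $\nu_{-1}\{0\}=(1-\ell)\eta_0$. It has $(\eta,g)=(\eta_0,-\ell\eta_0)$.

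In particular, the ratio of extreme shares is $\kappa$.

For a set $S$ of covariate values, let $\pi_S=1-1_S$. Suppose that $\pi_S$ and $1-\pi_S$ belong to $\mathcal D$, up to null sets. Compare them under the scenario that equals $w^A$ on $S$ and $w^B$ off $S$. This gives
$$R(\pi_S)\ge f\{P(X\in S)\},\qquad f(s)=\frac{(\kappa-\ell)s+\ell(1-s)}{\kappa s+1-s}. \tag{11}$$
The function $f$ is increasing on $[0,1]$, because $(\kappa-\ell)/\kappa>\ell$.

For an upper bound, let $g_w^+$ and $g_w^-$ be the positive and negative parts of $g_w$. Using $N^*(w)\le Eg_w^+$,
$$
\begin{aligned}
t(w)\operatorname{Reg}(\pi_S;w)&\le E\{1_Sg_w^++(1-1_S)g_w^-\}\\
&=E\{qg_w^++(1-q)g_w^-\}+E\{(1_S-q)g_w\}\\
&\le q\,t(w)+E\{(1_S-q)g_w\}.
\end{aligned} \tag{12}
$$
The last step uses (9), the identity $(1-q)\ell=q$, and the fact that at most one of $g_w^\pm(x)$ is nonzero.

As $q\to0$, we have $f(q)/\ell\to1+\kappa$. Fix $q$ with $\tau f(q)>\ell$. Then fix $\theta\in(0,q\ell)$ so small that
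$$q+\theta<\ell<\tau f(q-\theta/\ell), \tag{13}$$
and put $\delta=\theta\eta_0/3$.

Say that $\mathcal F$ *misses* $S$ if $P(X\in S)=q$ and $E\{(1_S-q)g_w\}\le3\delta$ for all $w\in\mathcal F$. If $\mathcal F$ misses a set $S$ to which (11) applies, then (11)–(13) give
$$R_{\mathcal F}(\pi_S)\le q+\theta<\tau R(\pi_S), \tag{14}$$
so $\mathcal F$ does not reveal the fraction $\tau$.

### 7.2. Proof of part (a)

Suppose that the model reveals the fraction $\tau$. Then it misses none of the sets $\{x_j=1\}$. So there are parameters $\alpha_1,\dots,\alpha_d$ whose functions $g_j$ satisfy $E\{(X_j-q)g_j(X)\}>3\delta$. Averaging over $j$,
$$3\delta<E\Big\{\frac1d\sum_{j=1}^d(X_j-q)g_j(X)\Big\}. \tag{15}$$

We show that the vector $(g_j(x))_{j\le d}$ is always close to one of a short list of vectors. The observed conditional law does not depend on $x$. Hence $g_j(x)=G\{\varphi(x)\alpha_j\}$ for one continuous function $G$ on $[-\infty,\infty]^J$. By (10), the values of $G$ lie in an interval of length one that contains zero.

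Choose cut points $u_1<\dots<u_m$ such that $G$ varies by at most $\delta$ on each cell of the product grid, and choose one value of $G$ in each cell. The number $m$ depends only on $G$ and $\delta$. The cells containing the points $\varphi(x)\alpha_j$ are determined by the $Jm$ sets
$$\{j:\varphi_i(x)\alpha_j>u_l\},\qquad i\le J,\quad l\le m,$$
where $\varphi_i$ is the $i$th row of $\varphi$.

These sets are cut out of the fixed points $\alpha_1,\dots,\alpha_d\in\mathbb R^k$ by half-spaces. They therefore belong to a class of VC dimension at most $k+1$. By (8), this class has a net of radius $\delta/(Jm)$, for the uniform measure on $\{1,\dots,d\}$, with at most $e(k+2)(2eJm/\delta)^{k+1}$ members.

Each $Jm$-tuple of members of the net defines a vector $v\in[-1,1]^d$. If the memberships of $j$ describe a cell, let $v_j$ be the chosen value in that cell. Otherwise let $v_j=0$. This produces a list $\mathcal V$ that does not depend on $x$. It satisfies $\log|\mathcal V|\le C_1(k+1)$, where $C_1$ depends only on $J$, $m$ and $\delta$.

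For a given $x$, replace each of the $Jm$ sets by a nearest member of the net. This changes the memberships of at most $\delta d$ indices, and each of these contributes an error of at most one. Every other index contributes at most $\delta$. So some $v\in\mathcal V$ has $d^{-1}\sum_j|g_j(x)-v_j|\le2\delta$.

By (15) and the maximal inequality for sub-Gaussian variables,
$$\delta<E\max_{v\in\mathcal V}\frac1d\sum_{j=1}^d(X_j-q)v_j\le\sqrt{\frac{\log|\mathcal V|}{2d}}.$$
Therefore $k+1\ge2\delta^2d/C_1$, which proves (a). ∎

### 7.3. Proof of parts (b) and (c)

Let $n$ be the largest multiple of $1/q$ not exceeding $d$. Let $X$ be uniform on $n$ of the shattered points, and choose $S$ uniformly among their subsets of size $qn$.

For a fixed $w$, the quantity $E\{(1_S-q)g_w\}$ is $q$ times the difference between the mean of $g_w$ on $S$ and its overall mean. It exceeds $\delta$ with probability at most $e^{-2n\delta^2/q}\le e^{-2n\delta^2}$.

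Suppose that $\mathcal F$ has pseudo-dimension $k<cd$. By (8) and (10), the functions $g_w$, $w\in\mathcal F$, have a $\delta$-net in $L^1$ with at most $e(k+1)(2e/\delta)^k$ members. For a small enough $c$ and all large $d$, this number is less than $e^{2n\delta^2}$. By the union bound, some $S$ has $E\{(1_S-q)g_w\}\le\delta$ throughout the net. The same quantity is then at most $2\delta$ throughout $\mathcal F$. So $\mathcal F$ misses $S$, and (14) proves (b).

For (c), let $\hat\pi$ minimize $R_{\mathcal F}$, and put $s=P\{\hat\pi(X)=0\}$. By (14), $R_{\mathcal F}(\hat\pi)\le q+\theta$. Its regret under $w^B$ is $\ell(1-s)$. Since $q=\ell(1-q)$, it follows that $s\ge q-\theta/\ell$. Now (11) and (13) give $R(\hat\pi)>\ell/\tau$. By (9), the regime that recommends $+1$ on the whole support has worst-case regret at most $\ell$. This proves (c). ∎

## 8. Proof of Theorem 3.3

### 8.1. Proof of part (a)

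For $\pi,\pi'\in\mathcal D$ and any scenario $w$,
$$
\begin{aligned}
N(\pi';w)-N(\pi;w)&\le E(U1_{\pi'>\pi})-E(L1_{\pi'<\pi})\\
&=\{N(\pi\vee\pi';w^U)-N(\pi;w^U)\}+\{N(\pi\wedge\pi';w^L)-N(\pi;w^L)\}\\
&\le t_{\max}\{\operatorname{Reg}(\pi;w^U)+\operatorname{Reg}(\pi;w^L)\}.
\end{aligned}
$$
Divide by $t(w)\ge t_{\min}$ and take suprema over $\pi'$ and $w$. ∎

### 8.2. Proof of part (b)

Let the finite set have $n$ points. The restricted regimes are the vertices of a polytope $Q\subseteq[0,1]^n$. We first show that some edge of $Q$ joins two incomparable vertices.

Suppose that every edge joins comparable vertices. Given vertices $\pi$ and $\pi'$, let $Q'$ be the face on which all coordinates with $\pi=\pi'=0$ vanish. Let $v\ne\pi\vee\pi'$ be a vertex of $Q'$. Some coordinate is zero at $v$ and one at $\pi$ or $\pi'$. As $v$ does not maximize this coordinate on $Q'$, an edge of $Q'$ from $v$ increases it. By comparability, the other end of that edge lies above $v$ in every coordinate. Repeating this step must end at $\pi\vee\pi'$, which is therefore a vertex. The same argument applies to $\pi\wedge\pi'$. The restricted class would then be a lattice, contrary to assumption.

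Let $\pi$ and $\pi'$ be incomparable ends of an edge. Choose $x_+$ with $\pi'(x_+)>\pi(x_+)$ and $x_-$ with $\pi'(x_-)<\pi(x_-)$. There is a vector $m$, with $|m(x)|\le1/4$, such that $\sum_xm(x)v(x)$ is maximized over the vertices $v$ exactly at $\pi$ and $\pi'$. Choose $h\in(0,1/4)$ so that every other vertex falls short of this maximum by more than $3h$.

Let $X$ be uniform on the $n$ points, and let $Z$ be an independent fair coin. Everyone assigned to $+1$ takes it. Their outcome is $1/2\pm h$ with equal probabilities at $x_+$ and $x_-$, and $1/2$ elsewhere. Half of those assigned to $-1$ take it, with outcome
$$1/2-m(x)+h1\{x=x_+\}.$$
The others take nothing and have $Y=0$.

By Proposition 2.1, $\eta_w\equiv1/2$, so $\kappa=1$. The possible complier effects are exactly
$$\Delta(x)=m(x)-h1\{x=x_+\}+\beta(x),$$
where $\beta(x_+),\beta(x_-)\in[-h,h]$ and $\beta=0$ elsewhere. Since $\sum_x|\Delta(x)-m(x)|\le3h$, every vertex other than $\pi$ and $\pi'$ is worse than $\pi$ in all scenarios. The value of $\pi'$ minus that of $\pi$ is
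$$\{\beta(x_+)-\beta(x_-)-h\}/n.$$

Under $w^U$, under $w^L$, and under any compatible $w$ that does not depend on $x$, we have $\beta(x_+)=\beta(x_-)$. So $\pi$ is the unique optimum in these scenarios. Taking $\beta(x_+)=h$ and $\beta(x_-)=-h$ gives $R(\pi)\ge h/n>0$. ∎

## 9. Proof of Theorem 3.4

Put $\lambda=K-1$ and $C=1+\lambda\kappa$. Regrets are given by (2) with $N(\pi;w)=E\{v_{\pi(X)}(X)-v_1(X)\}$.

### 9.1. Proof of part (a)

The image of $\mathcal K(x)$ under $(\eta,v)\mapsto(v_2-v_1,\dots,v_K-v_1)$ is a compact convex set of dimension at most $\lambda$. Let $m(x)$ be its centroid within its affine hull. This is measurable in $x$, because the centroid is continuous on convex sets of each fixed dimension.

The Minkowski–Radon inequality says that if $u$ belongs to such a set, then so does $m-(u-m)/\lambda$ (Schneider, 2014, Section 2.3). By Filippov's selection theorem, each scenario with contrasts $u(x)$ has a reflection $\tilde w$ with contrasts $m(x)-\{u(x)-m(x)\}/\lambda$. The pointwise optimizers below can be chosen measurably by the measurable maximum theorem. For both results see Aliprantis and Border (2006, Theorems 18.17 and 18.19).

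The sum $N(\pi;w)+\lambda N(\pi;\tilde w)$ does not depend on $w$, so Lemma 6.1 applies. If $r_0=\inf_{\mathcal D}R=0$, the argument of Section 6.3 gives two scenarios that reveal the fraction $1/C$.

Suppose that $r_0>0$. Apply the lemma at $r=r_0$ and at $r=Cr_0$. Whenever $R(\pi)\le C^2r_0$, one of the resulting four scenarios gives regret at least $\{R(\pi)-\varepsilon\}/C$.

For the fifth scenario, choose $\pi_0$ with $R(\pi_0)\le r_0+\varepsilon$. For $j=1,\dots,\lambda$, let $w^j$ maximize $v_{\pi_0(x)}-v_{\pi_0(x)+j}$ at each $x$, with treatments numbered modulo $K$. Let $w_5$ be the average of the $w^j$.

Fix $\pi$ and put $D(w)=N(\pi_0;w)-N(\pi;w)$. This is linear in $w$, and
$$-t_{\max}(r_0+\varepsilon)\le D(w)\le t_{\max}\operatorname{Reg}(\pi;w). \tag{16}$$
Where $\pi(x)\ne\pi_0(x)$, define $j(x)\in\{1,\dots,\lambda\}$ by $\pi(x)\equiv\pi_0(x)+j(x)\pmod K$. Elsewhere put $j(x)=1$. For $i=0,\dots,\lambda-1$, let $w^{[i]}$ equal $w^{j(x)+i}$ at $x$, with the superscript taken modulo $\lambda$.

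Then $w^{[0]}$ maximizes $D$, and $\sum_iw^{[i]}=\lambda w_5$. By (16),
$$\sup_wD(w)=\lambda D(w_5)-\sum_{i\ge1}D(w^{[i]})\le t_{\max}\big\{\lambda\operatorname{Reg}(\pi;w_5)+(\lambda-1)(r_0+\varepsilon)\big\}.$$
Since $\operatorname{Reg}(\pi;w)=\operatorname{Reg}(\pi_0;w)+D(w)/t(w)$, we obtain
$$R(\pi)\le C(r_0+\varepsilon)+(C-1)\operatorname{Reg}(\pi;w_5).$$
If $R(\pi)>C^2r_0$, this and $C\ge2$ give $\operatorname{Reg}(\pi;w_5)\ge R(\pi)/C-2\varepsilon$. The five scenarios therefore reveal the fraction $1/C-2\varepsilon/r_0$, which exceeds $\tau$ for small $\varepsilon$. ∎

### 9.2. Proof of part (b)

Let $q\le1/K$ be the reciprocal of an integer. Put $q_1=1-\lambda q$, put $q_a=q$ for $a\ge2$, and let $\ell=q/q_1$. Write $y_a=\eta-v_a$ for the loss under treatment $a$, and let $e_a$ denote the coordinate vectors.

Let $\mathcal K$ be the convex hull of $K$ points. Point $1$ has $\eta=1/\kappa$ and $y=(\ell/\kappa)e_1$. For $a\ge2$, point $a$ has $\eta=1$ and $y=e_a$. The identity $\sum_aq_ay_a=q\eta$ holds at these points, and hence on $\mathcal K$. Since losses are nonnegative,
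$$t(w)\operatorname{Reg}(\pi;w)\le Ey_{\pi(X)}(X)=q\,t(w)+\sum_{a=1}^KE\big[(1\{\pi(X)=a\}-q_a)\,y_a(X)\big].$$

Let $n$ be a multiple of $1/q$. Choose $\pi$ uniformly among the regimes that assign each treatment $a$ to exactly $q_an$ points. For a fixed scenario, each term of the sum exceeds $\delta$ with probability at most $e^{-2n\delta^2}$. If $\mathcal F$ has fewer than $e^{2n\delta^2}/K$ members, some such regime therefore has
$$R_{\mathcal F}(\pi)\le q+K\kappa\delta.$$

Now consider the scenario that uses point $\pi(x)$ at each $x$. Some other treatment has zero loss at every $x$, so
$$R(\pi)\ge\frac{q/\kappa+\lambda q}{q_1/\kappa+\lambda q}=\frac{qC}{q_1+\lambda\kappa q}.$$
The ratio of the two bounds tends to $1/C$ as $q\to0$ and $\delta/q\to0$. Since $\tau>1/C$, we can fix $q$ and $\delta$ so that $R_{\mathcal F}(\pi)<\tau R(\pi)$. This proves the claim with $c=\delta^2$, for all large multiples $n$ of $1/q$. ∎
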